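# Span Generalization of Linear Attention with Learned Token Embeddings: Sharp Thresholds for Noisy Cosine Tasks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kwon et al. proved that optimal single-layer linear attention, trained on linear regression tasks from a union of subspaces, generalizes to their span. We study how far this extends when $L$ linear attention layers of unrestricted width follow an arbitrary embedding of each input–label pair, and labels carry Gaussian noise of positive variance. For cosine tasks of frequency at most $N$, we ask how many $r$-dimensional training subspaces ($r\le N$) force every such model to generalize. With $q=(3^L-1)/2$, no finite number suffices if $r<2q$, and the least number is exactly $\binom{N-q+1}{q}$ if $r=2q$. For one layer the answer is $\infty$, $N$ and $\lceil (N+1)/r\rceil$ for $r=1$, $r=2$ and $r\ge3$. On the unions we construct, the excess risk at any fixed task in the span is at most $e^{O(\sqrt{\log n})}$ times the excess training risk, where $n$ is the prompt length. An example shows that this factor cannot be improved in general. Finally, with a learned embedding, even the optimal single-layer model fails inside the span in the original linear regression setting, for almost all mixture weights.

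## 1 Introduction

Whether in-context learning (ICL) works on tasks outside the training distribution is still debated [1–3]. Kwon et al. [1] gave a geometric answer: a single linear attention layer trained on a union of subspaces solves every linear regression task in their span. They observed the same behavior for GPT-2 on cosine and Hermite tasks, and proposed extending the theory to deeper and nonlinear models. Their proof uses the fact that the long-prompt prediction is linear in the task. This fact is lost once tokens pass through a learned embedding.

This work finds what replaces the spanning condition. We allow any measurable embedding, so the model class is infinite-dimensional even at depth one. One might expect that no finite union of proper subspaces can then control the model on the whole span. For noisy cosine tasks, this is true exactly when the subspaces have dimension below $3^L-1$. At that dimension, the number of subspaces required is the degree of a secant variety, and subspaces built from adjacent frequencies attain it. In particular, a single layer trained on individual cosines need not generalize, whereas one trained on pairs of adjacent cosines must.

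## 2 Problem Setup and Theoretical Results

**Problem Setup.** Let $x$ be uniform on $[0,1]$, and let
$$W=W_N=\operatorname{span}\{\cos(a\pi x):0\le a\le N\},$$
with the $L^2$ inner product. This is the space of polynomials of degree at most $N$ in $t=\cos(\pi x)$. A prompt for a task $f\in W$ consists of a query $x_*$ and $n$ independent tokens $z_i=(x_i,y_i)$, where
$$y_i=f(x_i)+\eta_i,\qquad \eta_i\sim\mathcal N(0,\sigma^2),\qquad \sigma>0.$$
Given subspaces $V_1,\dots,V_K\subset W$, training tasks are drawn from
$$\nu=\sum_{k=1}^K\gamma_k\nu_k,\qquad \gamma_k>0,\quad \nu_k\text{ a nondegenerate Gaussian on }V_k. \tag{1}$$
The excess risks of a predictor $F$ are
$$\mathcal R_n(F,f)=\mathbb E_f\big(F-f(x_*)\big)^2,\qquad \mathcal R_n(F,\nu)=\int\mathcal R_n(F,f)\,d\nu(f).$$

A *depth-$L$ model* is a measurable token embedding followed by $L$ linear attention layers, with any width and any number of heads (Appendix A). Throughout, $q=(3^L-1)/2$.

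We say that $V_1,\dots,V_K$ **transfer** at depth $L$ if, for every $\sigma>0$, every $\nu$ as in (1) and every $B>0$, there is a constant $C$ such that
$$\mathcal R_n(F,g)\le e^{C\sqrt{\log n}}\;\mathcal R_n(F,\nu) \tag{2}$$
for all $n>q$, all depth-$L$ models $F$, and all $g\in W$ with $\|g\|\le B$.

We say that they **fail** at depth $L$ if, for every $\sigma>0$, some fixed depth-$L$ model satisfies $\mathcal R_n(F,\nu)=O(1/n)$ for every such $\nu$, while $\lim_n\mathcal R_n(F,g)>0$ for almost every $g\in W$.

Let $K^\star_L(r)$ be the least number of subspaces of dimension at most $r$ that transfer at depth $L$.

**Main Results.** Spanning $W$ takes $\lceil (N+1)/r\rceil$ subspaces. The following theorem gives the number that transfer takes.

**Theorem 1 (Number of Training Subspaces).** *Let $1\le r\le N$. Then*
$$K_L^\star(r)=\infty\ \text{ if } r<2q,\qquad K_L^\star(r)=\binom{N-q+1}{q}\ \text{ if } r=2q,$$
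$$\Big(\frac{2N}{3r}\Big)^q\le K_L^\star(r)\le\Big(\frac{4eN}{r}\Big)^q\ \text{ if } r\ge 2q.$$
*For a single layer,*
$$K_1^\star(r)=\begin{cases}\infty,&r=1,\\ N,&r=2,\\ \lceil (N+1)/r\rceil,&r\ge3.\end{cases}$$
*In each case, every family with fewer subspaces than the stated lower bound fails.*

For one layer, the count suggested by [1] therefore survives arbitrary embeddings once the subspaces have dimension three and are suitably chosen. Two layers already need dimension eight, and then of order $N^4$ subspaces.

When (2) holds, every model with training risk $O(1/n)$ has risk at most $n^{-1+o(1)}$ at each task in $W$, with no bound on its weights. Appendix B gives the extremal example, shows that the factor in (2) is sharp, and treats exactly optimal single-layer models.

# Appendix

## A Background: Linear Attention with Token Embeddings

A measurable embedding $\phi$ gives initial states $\mathbf s_i=\phi(x_i,y_i)$ for $i\le n$, and $\mathbf s_*=\phi(x_*,0)$. Each layer has its own matrices $\mathbf P_h,\mathbf Q_h$, one pair per head, and updates every state by
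$$\mathbf s\leftarrow\mathbf s+\sum_h\mathbf P_h\mathbf C\,\mathbf Q_h\mathbf s,\qquad \mathbf C=\frac1n\sum_{i=1}^n\mathbf s_i\mathbf s_i^\top .$$
The prediction is a linear function of the final query state. One layer, one head and the identity embedding give the model of [1].

**Lemma 1 (What Depth $L$ Computes).**

*(a) If $n>q$, every depth-$L$ model with finite training risk has the form*
$$F=\binom nq^{-1}\sum_{|S|=q}\kappa(x_*;z_S), \tag{3}$$
*where $\kappa$ is symmetric in the tokens and square-integrable under the training distribution.*

*(b) Fix finitely many functions of a token. Every polynomial of degree at most $q$ in their prompt averages, with coefficients depending on $x_*$, is computed by one depth-$L$ model for all $n$.*

The proof is in Appendix E.7.

## B Main Results

### B.1 Too Few Subspaces Do Not Determine the Span

Each term of (3) sees the task at only $q$ inputs. Writing $\mathrm{ev}_x(f)=f(x)$, the relevant set of linear functionals is therefore
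$$Y_q=\Big\{\sum_{i=1}^q\xi_i\,\mathrm{ev}_{x_i}:\ \xi_i\in\mathbb R,\ x_i\in[0,1]\Big\}\subset W^*.$$
Let $d_q(j)$ be the dimension of the space of degree-$j$ forms on $W^*$, restricted to $Y_q$.

**Proposition 1 (Lower Bound).** *If $K\binom{j+r-1}{j}<d_q(j)$ for some $j\ge1$, then any $K$ subspaces of dimension at most $r$ fail at depth $L$.*

The case $j=1$ is the spanning count $Kr\ge N+1$. The higher degrees give new obstructions.

### B.2 Adjacent Frequencies Make Every Model Generalize

**Theorem 2 (An Extremal Union).** *Let $N\ge2q$. Let $\psi_0,\dots,\psi_N$ be a basis of $W$ in which $\psi_a$ has degree $a$ in $t$, for example $\psi_a=\cos(a\pi x)$. For each $I\subset\{0,\dots,N\}$ that is a disjoint union of $q$ pairs $\{a,a+1\}$, put $V_I=\operatorname{span}\{\psi_a:a\in I\}$. These $\binom{N-q+1}{q}$ subspaces transfer at depth $L$.*

The idea is that the error of a model, viewed as a function of the task, satisfies a differential equation for each polynomial that vanishes on $Y_q$. These equations express all its derivatives at the origin through derivatives along the $V_I$. Only $O(\log n)$ orders matter, and recovering them costs the factor in (2). That cost cannot be lowered in general.

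**Proposition 2 (Sharpness of the Factor).** *Let $L=1$, $N\ge2$ and $\psi_a=t^a$ in Theorem 2. For every $\sigma>0$ and $\nu$ as in (1), there are single-layer models $F_n$ and a constant $c>0$ with*
$$\mathcal R_n(F_n,\nu)=O(1/n),\qquad \mathcal R_n(F_n,\,1-t^2)\ge \frac{e^{c\sqrt{\log n}}}{4n}.$$

### B.3 The Optimal Single-Layer Model Can Miss the Span

Proposition 1 produces some bad model, whereas [1] studies the optimal one. Let $F_n^\star$ minimize the training risk over all single-layer models, including the embedding. We say that it *misses the span* if $\liminf_n\mathcal R_n(F_n^\star,g)>0$ for all $g$ in a nonempty open subset of $\sum_kV_k$.

**Theorem 3 (Failure of the Optimal Model).**

*(i) Let $K\ge2$ and $\nu_k=\mathcal N(0,I_{V_k})$, in any of the three settings of [1]:*

- *linear regression with standard Gaussian inputs and mutually orthogonal nonzero subspaces $V_k$;*
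- *uniform inputs and $V_k=\operatorname{span}\{\cos(k\pi x)\}$;*
- *standard Gaussian scalar inputs, with $V_k$ spanned by the $k$-th Hermite polynomial.*

*For every $\sigma>0$, the model $F_n^\star$ misses the span for almost every $\gamma$. For every $\gamma$, including the uniform weights, it misses the span for all sufficiently large $\sigma$.*

*(ii) Suppose that fewer than $K_1^\star(r)$ subspaces of dimension at most $r\le N$ span $W_N$. For every $\sigma>0$, there is a distribution (1) on them for which $F_n^\star$ misses the span.*

Thus the union-of-subspaces theorems of [1] become false when the embedding is trained as well. Part (ii) shows that $K_1^\star(r)$ is also the threshold for the optimal model to generalize under all distributions (1).

## C Discussion

With learned embeddings, span generalization depends on products of training tasks as well as on their linear combinations. The results have the following limits.

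- They require $\sigma>0$. Inequality (2) uses equal training and test lengths and bounded test tasks, and we do not track how its constant depends on $N$, $L$, $\sigma$, $\nu$ or $B$.
- The counterexamples use embeddings that are nonlinear in the label. For $L\ge2$ they have training risk $O(1/n)$, but we do not claim that they are minimizers.
- Theorem 3 proves that the limiting error is positive, without estimating its size.
- Softmax attention and MLPs between layers are not covered, so nothing here contradicts the GPT-2 experiments of [1].

The exact value of $K_L^\star(r)$ for $L\ge2$ and $r>2q$ is not determined here.

## D Related Work

**Out-of-Distribution Generalization of ICL.** The closest works are [1] and its sequel [4], which allows overlapping subspaces. Both prove span generalization for one layer on raw linear regression tokens, and treat nonlinear tasks experimentally. Goddard et al. [2] observe a task-diversity transition empirically. Gatmiry et al. [5] show that deep models can be fragile under shifts of the input covariance. Oko et al. [6] combine linear attention with a learned embedding of the inputs.

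**Transfer Inequalities.** Kalavasis et al. [7] bound test risk by training risk for polynomial predictors, including linear attention. They require bounded degree and a training density. Ma et al. [8] treat task shifts of bounded $\chi^2$-divergence. In (2), the predictor need not be polynomial, and the training tasks lie in a null set.

**Tools.** Gröchenig and Jaming [9] show that a bounded measure on a quadric is determined by its projections onto two generic hyperplanes. This is a uniqueness analogue of our case $N=2$, $L=1$. The count $(3^L-1)/2$ appears in [10]. The rewriting by Hankel minors in Appendix E.3 is known in commutative algebra [11, 12], and the apolarity argument in E.4 is classical [13]. We also use Hoeffding's variance formula [14], the truncation method of stable extrapolation [15], and minimum-norm unbiased estimators [16].

## E Deferred Proofs

Constants $c,C>0$ may change from line to line and never depend on $n$. We write $H_j(y)=\mathbb E(y+\mathrm i\eta)^j$, so that $\mathbb EH_j(a+\eta)=a^j$ and $H_j'=jH_{j-1}$. In particular,
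$$\mathbb E_f[u(x)H_j(y)]=\langle u,f^j\rangle. \tag{4}$$
For an orthonormal basis $(b_a)$ of $W$, let $F_{\rm lin}=\frac1n\sum_{i,a}y_ib_a(x_i)b_a(x_*)$. This single-layer model is unbiased on $W$ and has training risk $O(1/n)$.

### E.1 Supporting Results

Let $V_1,\dots,V_K$ have dimension at most $r$, with orthonormal bases $(e_{k,i})_i$. We say that they *split* at order $q$ if there is a constant $C_0$ such that, for every $g\in W$ and $j\ge1$, some coefficients satisfy
$$\lambda(g)^j=\sum_k\sum_{|\alpha|=j}c_{k,\alpha}\prod_i\lambda(e_{k,i})^{\alpha_i}\quad\text{for all }\lambda\in Y_q,\qquad \sum|c_{k,\alpha}|\le(C_0\|g\|)^j. \tag{5}$$
Using other bases, orthonormal or not, only changes $C_0$. Enlarging the subspaces preserves splitting. The case $j=1$ gives $\sum_kV_k=W$.

A polynomial $p$ on $W^*$ defines an operator $p(\partial)$ on functions of $f\in W$, by replacing $\lambda(v)$ with $\partial_v$. Call an entire function $\Psi$ on the complexification of $W$ *$q$-local* if $p(\partial)\Psi=0$ whenever $p$ vanishes on $Y_q$.

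Every entire function of $f(x_1),\dots,f(x_q)$ is $q$-local. Indeed, $p(\partial)$ acts on it with symbol $\xi\mapsto p(\sum_i\xi_i\mathrm{ev}_{x_i})$, which is zero. Locally dominated integrals of $q$-local functions are also $q$-local.

**Lemma 2 (Stable Extrapolation).** *Suppose the $V_k$ split at order $q$. Fix $A,B>0$. Let $\tau>0$ be sufficiently small, and put $\tilde\nu=\sum_k\mathcal N(0,\tau^2I_{V_k})$. There is a constant $C$ such that every $q$-local $\Psi$ with $|\Psi(f)|\le De^{A\|f\|^2}$ for all complex $f$ satisfies*
$$|\Psi(g)|^2\le e^{C\sqrt J}\int|\Psi|^2d\tilde\nu+CD^24^{-J}$$
*for all integers $J\ge1$ and all $g\in W$ with $\|g\|\le B$.*

*Proof.* Let $\Psi_j$ be the homogeneous Taylor term of degree $j$. For $j\ge1$, Cauchy's estimate on the line $\mathbb Cf$ gives
$$|\Psi_j(f)|\le D\,(2eA\|f\|^2/j)^{j/2}.$$
Hence $\sum_{j>J}|\Psi_j(g)|\le CD4^{-J}$.

Under each component of $\tilde\nu$ we have $\mathbb E\|f\|^{2j}\le(\tau^2(r+2)j)^j$. For small $\tau$, the $L^2$ norm of $\Psi_j$ under that component is thus at most $D4^{-j}$. So $T=\sum_{j\le J}\Psi_j$ has norm at most
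$$\delta=\|\Psi\|_{L^2(\tilde\nu)}+D4^{-J}$$
under each component.

Expand a polynomial of degree at most $J$ on $V_k$ in orthonormal Hermite polynomials. A partial derivative multiplies its norm by at most $\sqrt J/\tau$. Its value at $0$ is at most $(J+1)^{r/2}$ times its norm, because each basis polynomial is bounded by $1$ at $0$. Therefore the derivatives along $V_k$ satisfy
$$|\partial^\alpha\Psi(0)|\le(J+1)^{r/2}(\sqrt J/\tau)^{|\alpha|}\,\delta,\qquad|\alpha|\le J.$$
By locality and (5), $\partial_g^j\Psi(0)$ is a combination of these derivatives with coefficients $c_{k,\alpha}$. Thus
$$\sum_{j\le J}|\Psi_j(g)|\le(J+1)^{r/2}\,\delta\sum_{j\ge0}\frac{(C_0B\sqrt J/\tau)^j}{j!}\le e^{C\sqrt J}\delta .$$
Add the tail, use $e^{C\sqrt J}4^{-J}\le C'2^{-J}$, and square. ∎

**Lemma 3 (Splitting Implies Transfer).** *Subspaces that split at order $q$ transfer at depth $L$.*

*Proof.* Rescale so that $\sigma=1$. We may assume that the training risk is finite, so (3) holds. No constant in this proof depends on $\kappa$.

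**Likelihood ratios.** For a tuple $z$ of at most $q$ tokens, put $\lambda_z=\sum_iy_i\mathrm{ev}_{x_i}$ and $Q_z(f)=\sum_if(x_i)^2$. The likelihood ratio of task $f$ to task $0$ is
$$\ell_f(z)=\exp\big(\lambda_z(f)-Q_z(f)/2\big).$$
Since the functions in $W$ are bounded, $|Q_z(f)|\le C\|f\|^2$ for complex $f$, and $\|\lambda_z\|^2\le C\sum_iy_i^2$.

Let $\bar\ell=\int\ell_f\,d\nu$. Each $\nu_k$ has density at least $ce^{-C\|f\|^2}$, and the $V_k$ span $W$. Gaussian integration therefore gives
$$\bar\ell(z)\ge c\,e^{\beta\|\lambda_z\|^2} \tag{6}$$
for some $\beta>0$. Decrease $\beta$ so that $\mathbb E_0e^{2\beta\|\lambda_z\|^2}<\infty$. By (6), $\ell_g\le C\bar\ell$ whenever $\|g\|\le B$.

**Decomposing the risk.** For $0\le m\le q$, divide the arguments of $\kappa$ into $m$ tokens $z$ and $q-m$ tokens $z'$. Write $\mathbb E_0'$ for expectation over $z'$ under task $0$, and set
$$\kappa_m^f=\mathbb E_0'[\kappa(x_*;z,z')\,\ell_f(z')],\qquad\zeta_m(f)=\mathbb E_0\big[(\kappa_m^f-f(x_*))^2\,\ell_f(z)\big].$$
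Expanding the square gives $\mathcal R_n(F,f)=\sum_m\rho_m\zeta_m(f)$, where $\rho_m$ is the probability that two independent uniform $q$-subsets of $[n]$ share $m$ elements. Note that $\rho_q\ge n^{-q}$.

Let $M=1+\mathbb E_0[\kappa^2\bar\ell]$. The posterior given $q$ tokens is equivalent to $\nu$, so the Bayes risk for predicting $f(x_*)$ from $q$ tokens is positive. Hence $\int\zeta_q\,d\nu\ge c$. Together with $\kappa^2\le2(\kappa-f(x_*))^2+2f(x_*)^2$, this gives
$$M\le C\int\zeta_q\,d\nu\le Cn^q\,\mathcal R_n(F,\nu). \tag{7}$$
Since $\ell_g\le C\bar\ell$, we also have $\zeta_q(g)\le CM\le C\int\zeta_q\,d\nu$.

**The terms $m<q$.** For fixed $(x_*,z)$, define
$$\Psi(f)=e^{\lambda_z(f)/2}\big(\kappa_m^f-f(x_*)\big).$$
To bound its growth, use $\|\lambda_z+\lambda_{z'}\|^2\ge\frac12\|\lambda_z\|^2-\|\lambda_{z'}\|^2$ and (6). For complex $f$ they give
$$\frac{|\ell_f(z')|^2}{\bar\ell(z,z')}\le C\exp\Big(C\|f\|^2+2\beta\|\lambda_{z'}\|^2-\tfrac\beta2\|\lambda_z\|^2\Big).$$
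Also $|e^{\lambda_z(f)}|\le\exp(\frac\beta2\|\lambda_z\|^2+C\|f\|^2)$. Cauchy–Schwarz in $z'$ now yields $|\Psi(f)|\le De^{A\|f\|^2}$, where $A$ is a constant and
$$D^2=C\,\mathbb E_0'[\kappa^2\bar\ell]+Ce^{\beta\|\lambda_z\|^2/2},\qquad\mathbb E_0D^2\le CM.$$

The function $e^{\lambda_z(f)/2}\ell_f(z')$ uses $q$ values of $f$, and $e^{\lambda_z(f)/2}f(x_*)$ uses $m+1\le q$ values. The bounds above give local domination, so $\Psi$ is $q$-local for almost every $(x_*,z)$.

For real $f$ we have $0\le Q_z(f)\le C\|f\|^2$, and therefore
$$\zeta_m(f)\le\mathbb E_0|\Psi(f)|^2\le e^{C\|f\|^2}\zeta_m(f).$$
Choose $\tau$ so small that Lemma 2 applies and $e^{C\|f\|^2}d\tilde\nu\le C'd\nu$. Apply the lemma and average over $(x_*,z)$:
$$\zeta_m(g)\le e^{C\sqrt J}\int\zeta_m\,d\nu+CM4^{-J}.$$

**Summing.** Multiply by $\rho_m$, sum over $m\le q$, and use (7):
$$\mathcal R_n(F,g)\le\big(e^{C\sqrt J}+Cn^q4^{-J}\big)\,\mathcal R_n(F,\nu).$$
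Taking $J=\lceil q\log n\rceil$ proves (2). ∎

### E.2 Proof of Proposition 1

The forms $f\mapsto\lambda(f)^j$, for $\lambda\in Y_q$, span a space of dimension $d_q(j)$, since both numbers equal the rank of the kernel $(f,\lambda)\mapsto\lambda(f)^j$. Vanishing on one $V_k$ imposes at most $\binom{j+r-1}{j}$ linear conditions. Hence some nonzero $\Phi$ in this space vanishes on every $V_k$.

Expanding the powers writes $\Phi$ as a polynomial of degree at most $q$ in finitely many quantities $f(x_0)^i$. Each of these equals $\langle u,f^i\rangle$, where $u\in W_{Ni}$ represents evaluation at $x_0$. By (4), it is the mean of the token feature $u(x)H_i(y)$.

Replace these means by prompt averages to obtain $\widehat\Phi$. By Lemma 1(b), $F=F_{\rm lin}+\widehat\Phi$ is a depth-$L$ model. All moments of the features grow at most polynomially in $\|f\|$, so the usual moment bounds for averages give
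$$\mathbb E_f\big(F-f(x_*)-\Phi(f)\big)^2\le C(1+\|f\|)^C/n.$$
Thus $\mathcal R_n(F,\nu)=O(1/n)$, while $\mathcal R_n(F,g)\to\Phi(g)^2$, which is positive almost everywhere. ∎

### E.3 Proof of Theorem 2

By Lemma 3, it suffices to prove splitting. Use the coordinates $\lambda_a=\lambda(\psi_a)$, and give the monomial $\lambda_{a_1}\cdots\lambda_{a_j}$ the weight $\sum_ia_i^2$.

**A relation.** Let $a_0<\dots<a_q$ be pairwise nonadjacent indices. The numbers $\beta_l=a_l-l$ are strictly increasing. For $\lambda\in Y_q$, the matrix $\big(\lambda(t^{i+\beta_l})\big)_{0\le i,l\le q}$ is a sum of $q$ matrices of rank at most one, so its determinant vanishes.

Each $\lambda(t^a)$ is a nonzero multiple of $\lambda_a$ plus coordinates of lower index. By the rearrangement inequality, the identity is the only permutation $\varsigma$ that maximizes $\sum_l(\varsigma(l)+\beta_l)^2$. Therefore, on $Y_q$, the monomial $\lambda_{a_0}\cdots\lambda_{a_q}$ equals a combination of monomials of the same degree and strictly smaller weight. There are finitely many such relations, so their absolute coefficient sums are bounded by some $C_1\ge1$.

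**Rewriting.** Expand $\lambda(g)^j$. Its absolute coefficient sum is at most $(C\|g\|)^j$. In each round, apply one relation to every monomial that admits one. Weights are integers in $[0,N^2j]$, so the process stops within $N^2j$ rounds. The final coefficient sum is at most $(CC_1^{N^2}\|g\|)^j$.

**The remaining monomials.** For $I\subset\{0,\dots,N\}$, let $\iota(I)$ be the largest number of pairwise nonadjacent elements of $I$. It equals $\sum\lceil\ell/2\rceil$, summed over the lengths $\ell$ of the maximal runs in $I$. The indices of each remaining monomial lie in a set $I$ that is maximal subject to $\iota(I)\le q$.

This set is proper, since $N\ge2q$. It has no run of odd length, because adding a neighbor of such a run leaves $\iota$ unchanged. Also $\iota(I)=q$, because adding a point raises $\iota$ by at most one. Hence $I$ is a disjoint union of $q$ adjacent pairs, which proves (5). Contracting each pair to a point shows that there are $\binom{N+1-q}{q}$ such sets. ∎

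### E.4 Proof of Theorem 1

**Lower bounds.** In the basis $(t^a)$, we have $\mathrm{ev}_x=(1,t,\dots,t^N)$. Hence $Y_q$ is Zariski dense in the cone over the $q$-th secant variety of the rational normal curve in $\mathbb P^N$.

We use the following classical fact [13, §1.3]. If $2q\le N$, this variety has dimension $2q-1$ and degree $\binom{N-q+1}{q}$. Otherwise it is all of $\mathbb P^N$. In the first case its Hilbert polynomial gives
$$d_q(j)\sim\binom{N-q+1}{q}\frac{j^{2q-1}}{(2q-1)!},$$
and in the second case $d_q(j)\sim j^N/N!$. Since $\binom{j+r-1}{j}\sim j^{r-1}/(r-1)!$, Proposition 1 with large $j$ gives the lower bounds for $r<2q$ and $r=2q$.

Next, no nonzero form $p$ of degree $q$ vanishes on $Y_q$. Indeed, the coefficient of $\xi_1\cdots\xi_q$ in $p(\sum_i\xi_i\mathrm{ev}_{x_i})$ is $q!$ times the polarization of $p$, and the evaluations span $W^*$. So $d_q(q)=\binom{N+q}{q}$. For $r\ge2q$, a family that does not fail must therefore have
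$$K\ge\prod_{i=1}^q\frac{N+i}{r+i-1}\ge\Big(\frac{2N}{3r}\Big)^q.$$
Finally, $d_q(1)=N+1$ gives $K\ge\lceil(N+1)/r\rceil$.

**Upper bounds at any depth.** Theorem 2 settles $r=2q$. For $r\ge2q$, let $b=\lfloor r/q\rfloor$, so that $b-1\ge r/(3q)$. Cover all adjacent pairs by $R=\lceil N/(b-1)\rceil$ intervals of at most $b$ indices each. Then $q\le R\le4qN/r$.

Every set $I$ of Theorem 2 lies in a union of $q$ of these intervals. The corresponding subspaces have dimension at most $r$ and split, and their number is at most $\binom Rq\le(4eN/r)^q$.

**One layer with $r\ge3$.** Let $K=\lceil(N+1)/r\rceil\ge2$ and $S=\{0,1,\dots,r-2,N\}$. For polynomials $A_k,B_k$ of degree at most one in $t$, put
$$V_k=\operatorname{span}\{A_k^aB_k^{N-a}:a\in S\}.$$
The products of $j$ of these generators are $A_k^aB_k^{Nj-a}$, with $a$ in the $j$-fold sumset $jS$. For $q=1$, condition (5) asks us to write $g^j$ in terms of these products with exponentially bounded coefficients. We show that this is possible for almost every choice of the $A_k,B_k$. We may assume that each pair $A_k,B_k$ is linearly independent, and that $B_1,B_2$ are too.

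*The case $j\ge2N$.* Every $0\le a\le Nj-N^2$ lies in $jS$. To see this, write $a=a'N+a''$ with $0\le a''<N$, and note that $a'+a''\le j$ and $0,1,N\in S$.

Expand $g^j$ in the monomials $B_1^aB_2^{Nj-a}$, with absolute coefficient sum at most $(C\|g\|)^j$. In each monomial, one exponent is at least $N^2$. If it is that of $B_1$, write $B_2$ as a combination of $A_1$ and $B_1$ and expand. This costs a factor $C^j$ and leaves only terms $A_1^iB_1^{Nj-i}$ with $i\le Nj-N^2$, which are products of generators of $V_1$. The other case is symmetric.

*The case $j<2N$.* There are finitely many such $j$, so it suffices that the products span $W_{Nj}$. Spanning means that some minor is nonzero, so it is enough to find one valid choice for each $j$ separately.

The set $jS$ contains $a'N+a''$ whenever $0\le a'\le j$ and $0\le a''\le(j-a')(r-2)$. Since $2(r-2)\ge r-1$ and $r\le N$, this gives $r$ elements for each $a'\le j-2$, then $r-1$ elements for $a'=j-1$, and one for $a'=j$, all distinct. Thus $|jS|\ge rj$.

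Take $B_k=t-t_k$ with distinct $t_k$, and $A_k=B_k+\varepsilon$. Then
$$A_k^aB_k^{Nj-a}=\sum_i\binom ai\varepsilon^iB_k^{Nj-i}.$$
For $rj$ distinct values of $a$, the matrix $\big(\binom ai\big)_{0\le i<rj}$ is invertible, because $\binom ai$ has degree exactly $i$ in $a$. So the span of the products contains an element $B_k^{Nj-i}+O(\varepsilon)$ for every $k$ and every $i<rj$.

Suppose a linear functional $\Lambda$ annihilates all the limits $B_k^{Nj-i}$. Then $s\mapsto\Lambda((t-s)^{Nj})$ has $Krj>Nj$ zeros, counted with multiplicity, so $\Lambda=0$. The limits therefore span $W_{Nj}$, and so do the products for small $\varepsilon\ne0$. Lemma 3 completes the proof. ∎

### E.5 Proof of Proposition 2

Let $u_j\in W_{Nj}$ represent the functional $[t^j]$ that extracts the coefficient of $t^j$. The Chebyshev polynomial of degree $a$ has coefficients bounded by $3^a$, so $\|u_j\|\le C^j$. For $\omega>0$, put
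$$h(x,y)=\sum_{j\text{ even}}\frac{(-1)^{j/2}\omega^j}{j!}\,u_j(x)H_j(y).$$
Under the training distribution, $\mathbb E[H_j(y)^2\mid x]\le(Cj)^j$. So the series converges in $L^2$, with
$$\|h\|\le\sum_j\frac{(C\omega)^j}{\sqrt{j!}}\le\sqrt2\,e^{C^2\omega^2}.$$
Choose $\omega=c\sqrt{\log n}$ with $c$ so small that $\|h\|^2\le2n$. By (6), expectations under any fixed task may be taken term by term.

A task $f\in\operatorname{span}\{t^a,t^{a+1}\}$ satisfies $[t^j]f^j=([t]f)^j$. By (4), $\mathbb E_fh=\cos(\omega\,[t]f)\in[-1,1]$. For $g=1-t^2$ we obtain instead the Bessel series
$$\mathbb E_gh=\sum_{a\ge0}\frac{\omega^{2a}}{(a!)^2}\ge\cosh\omega .$$

Let $F_n=F_{\rm lin}+n^{-3/2}\sum_ih(z_i)$. Its training risk is at most $O(1/n)+\frac2n(1+\|h\|^2/n)=O(1/n)$. Its squared bias at $g$ is at least $e^{2\omega}/(4n)$. ∎

### E.6 Proof of Theorem 3

In this proof $W=\sum_kV_k$ is any of the stated task spaces, and $\nu_k=\mathcal N(\bar f_k,I_{V_k})$ with $\bar f_k\in V_k$. Let
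$$W^j=\operatorname{span}\{g^j:g\in W\},\qquad T_j=\operatorname{span}\Big\{f^j:f\in\bigcup_kV_k\Big\}.$$
By polarization, $W^j$ contains all products of $j$ tasks.

**Regularity.** Put $v_k(x)=\operatorname{Var}_{\nu_k}f(x)$, $v=\max_kv_k$ and $s^2=\sigma^2+v$. Since the $V_k$ span $W$, we have $|g(x)|\le C\|g\|\sqrt{v(x)}$.

Let $p_g$ be the conditional label density under task $g$. The training density is $\bar p=\sum_k\gamma_k\mathcal N(\bar f_k,\sigma^2+v_k)$. Let $\mathcal H$ be the $L^2$ space of one training token. Comparing with the component of largest variance gives, locally uniformly in $g$,
$$\frac{p_g}{\bar p}\le Cs,\qquad\frac{\mathcal N(\bar f_k+g,\ \sigma^2+v_k)}{\bar p}\le Cs\,e^{C|y|/s}.$$
Both bounds have finite training moments of all orders. Hence $\mathbb E_gh$ is continuous in $h\in\mathcal H$ and in $g$, and the differentiations under the integral below are valid.

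**The limit of the optimal model.** Consider all square-integrable kernels in (3) with $q=1$. Projecting $\kappa(\cdot\,;z)$ onto $W$ can only lower the risk. For $0\ne\psi\in W$ and $\theta=\langle f,\psi\rangle$, the coordinate $h_n=\langle\kappa,\psi\rangle$ of the optimum is the unique minimizer in $\mathcal H$ of
$$(n-1)\int(\mathbb E_fh-\theta)^2d\nu+\mathbb E(h-\theta)^2. \tag{8}$$
By Lemma 1(b), a single-layer model attains this optimum.

Let $\mathcal A$ be the closed affine set on which the integral in (8) vanishes. It contains $h_0=y\psi(x)$. Let $h_\infty$ be its element of least norm. On $\mathcal A$, the second term of (8) equals $\|h\|^2-\mathbb E\theta^2$.

Comparison with $h_\infty$ in (8) shows that $(h_n)$ is bounded and that its integral term tends to zero. By weak lower semicontinuity, every weak limit point lies in $\mathcal A$ and has norm at most $\|h_\infty\|$. So $h_n\to h_\infty$ weakly, and
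$$\liminf_n\mathcal R_n(F_n^\star,g)\ge\big(\mathbb E_gh_\infty-\langle g,\psi\rangle\big)^2/\|\psi\|^2 .$$
It therefore suffices to show that, for some $\psi$, the estimator $h_\infty$ is biased somewhere on $W$. We give two sufficient conditions.

**Condition A.** *Suppose that $w\,\mathbb E_{\nu_k}[f^{j-1}]\notin T_j$ for some $w\in W$, $k$ and $j$. Then, for every $\sigma>0$, the optimal model misses the span for almost every $\gamma$.*

Let $u\ne0$ be the component of this function orthogonal to $T_j$, and put $\chi=u(x)H_j(y)$. By (4), $\chi$ has mean zero under every training task. Let $\langle\cdot,\cdot\rangle_k$ be the $L^2$ inner product under the $k$-th component. Let $\psi\neq0$ be the projection of $w/(\sigma^2+v_k)$ onto $W$, and set
$$G=\frac{w\,(y-\bar f_k)}{\sigma^2+v_k},\qquad h_1=G+\langle\bar f_k,\psi\rangle .$$
Then $h_1$ is unbiased on $W$.

If $h$ is also unbiased on $W$, then $\int\mathbb E_{f+aw}(h-h_1)\,d\nu_k=0$ for all real $a$. The value and derivative at $a=0$ show that $h-h_1$ is $\langle\cdot,\cdot\rangle_k$-orthogonal to $1$ and to $G$. Hence $\|h\|_k\ge\|h_1\|_k$.

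Gaussian integration by parts gives $\langle h_1,\chi\rangle_k=j\|u\|^2>0$. So, for small $\varepsilon>0$, the element $h_2=h_1-\varepsilon\chi$ of $\mathcal A$ has $\|h_2\|_k<\|h_1\|_k$. When $\gamma_k$ is close to $1$,
$$\gamma_k\|h_\infty\|_k^2\le\|h_\infty\|^2\le\|h_2\|^2<\gamma_k\|h_1\|_k^2 .$$
For such $\gamma$, the estimator $h_\infty$ is biased at some $g$.

The set $\mathcal A$ does not depend on $\gamma$. The inner products on $\mathcal H$ are mutually equivalent and linear in $\gamma$. Thus $h_\infty$ is obtained by inverting a coercive operator that is linear in $\gamma$, and its bias at $g$ is real-analytic on the open simplex. This bias is not identically zero, so it is nonzero almost everywhere.

**Condition B.** *Suppose that all $\bar f_k=0$ and that $w\,\mathbb E_\nu[f^2]\notin T_3$ for some $w\in W$. Then the optimal model misses the span for all large $\sigma$.*

Let $u\in W^3$ be the nonzero component of this function orthogonal to $T_3$. Rescale so that the noise has variance $1$ and tasks are multiplied by $\tau=1/\sigma$. Take $\psi=w$ and $\chi=u(x)H_3(y)$. We have
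$$(1+\tau^2v)^{-1/2}\le\bar p/p_0\le e^{\tau^2vy^2/2}.$$
So $\varrho=1-p_0/\bar p$ satisfies $|\varrho|\le\tau^2v(1+y^2)$. In $\mathcal H$, both $\|h_0\varrho\|$ and $\|\chi\varrho\|$ are therefore $O(\tau^2)$.

Suppose that $h_\infty$ is unbiased on $W$, and let $\Delta=h_0-h_\infty$. Differentiating $\mathbb E_{ag}\Delta=0$ at $a=0$ gives $\mathbb E_0[\Delta\,g^jH_j]=0$ for all $g\in W$ and all $j$. Hence $\mathbb E_0[\Delta h_0]=\mathbb E_0[\Delta\chi]=0$.

By minimality, $h_\infty$ is orthogonal in $\mathcal H$ to both $\Delta$ and $\chi$. Thus
$$\|\Delta\|^2=\langle\Delta,h_0\rangle=\langle\Delta,h_0\varrho\rangle,$$
so $\|\Delta\|=O(\tau^2)$. It follows that
$$\langle h_0,\chi\rangle=\langle\Delta,\chi\rangle=\langle\Delta,\chi\varrho\rangle=O(\tau^4).$$
But $yH_3=H_4+3H_2$ and (4) give $\langle h_0,\chi\rangle=3\tau^2\|u\|^2+O(\tau^4)$. This is a contradiction for small $\tau$.

**Part (i).** For linear regression, each element of $T_3$ is a sum of cubics in separate blocks of variables. For $0\ne w\in V_1$, both $w\,\mathbb E_{\nu_K}[f^2]$ and $w\,\mathbb E_\nu[f^2]$ contain monomials that mix two blocks.

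For cosine and Hermite tasks, every nonzero element of $T_3$ has degree divisible by $3$, in $t$ and in $x$ respectively. For $0\ne w\in V_{K-1}$, both products have degree $3K-1$. So Conditions A and B hold in all three settings.

**Part (ii).** By Appendix E.4, some $j$ satisfies
$$\dim T_j\le K\binom{j+r-1}{j}<d_1(j)=\dim W^j.$$
Take the least $j$ with $T_j\ne W^j$. Then $j\ge2$, and products of $W$ with $T_{j-1}=W^{j-1}$ span $W^j$. So $wf_0^{j-1}\notin T_j$ for some $w\in W$, some $k$ and some $f_0\in V_k$.

Set $\bar f_k=af_0$. As $a\to\infty$, we have $a^{1-j}w\,\mathbb E_{\nu_k}[f^{j-1}]\to wf_0^{j-1}$. Hence Condition A holds for large $a$. ∎

### E.7 Auxiliary Results

*Proof of Lemma 1.* Put $q_l=(3^l-1)/2$, so that $q_0=0$ and $q_{l+1}=3q_l+1$.

(a) Let $\mathbf C_0$ be the Gram matrix of the embedded tokens. After $l$ layers, every state is its initial value multiplied by a common matrix $\mathbf T_l$, where
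$$\mathbf T_{l+1}=\mathbf T_l+\sum_h\mathbf P_h\mathbf T_l\mathbf C_0\mathbf T_l^\top\mathbf Q_h\mathbf T_l .$$
So $\mathbf T_l$ has degree at most $q_l$ in $\mathbf C_0$. The output is therefore a symmetric sum of functions of $x_*$ and at most $q$ tokens, which gives (3) with a measurable $\kappa$.

For integrability, draw $n+q$ tokens from one training task. When $n\ge q$, the inclusion matrix of $q$-subsets against $n$-subsets of an $(n+q)$-set is invertible [17]. Hence $\kappa(x_*;z_1,\dots,z_q)$ is a linear combination of the values of $F$ on the $n$-subsets, each of which is square-integrable.

(b) Let $\mathcal U$ consist of the given token functions, the coefficient functions and the constant $1$. We claim that after $l$ layers the state can hold $M\cdot u(\text{token})$, for every $u\in\mathcal U$ and every monomial $M$ of degree at most $q_l$ in the prompt averages. For $l=0$ the embedding provides this, with all other coordinates set to zero.

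A nonconstant monomial of degree at most $3q_l+1$ factors as $M_1M_2M_3\,\overline{u'}$, where each $M_i$ has degree at most $q_l$ and $\overline{u'}$ is one prompt average. The Gram entry of the coordinates $M_1u'$ and $M_2\cdot1$ equals $M_1M_2\overline{u'}$. One head multiplies this entry by the coordinate $M_3u$ and writes the result to an unused coordinate. This proves the claim, and a linear readout at the query gives (b). ∎
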